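# Minimax Estimation of Long-Run Covariance and Spectral Density Matrices for Heavy-Tailed and Contaminated High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the long-run covariance and the spectral density of a nonlinear time series can be estimated when the series has only $q>2$ moments and an adversary replaces a fraction $\varepsilon$ of it. If the cumulative functional dependence decays with exponent $\nu$, the minimax rate is
$$
(t/n+\varepsilon^2)^{\nu/(2\nu+1)}+(t/n+\varepsilon)^{1-2/q}.
$$
For a single series this holds with $t=1$, for every $q>2$ and $\nu>0$. For $d$ series, in an explicit range of dimensions, it holds with $t\asymp\log d$ in max-norm and $t\asymp d$ in spectral norm. Under geometric decay we obtain the minimax rates in every dimension. The first term is forced by Gaussian series and the second by independent data, so the costs of dependence and of heavy tails add rather than multiply. The rates are attained by a median of multiscale estimators that clip both observations and block sums. When $q>2\nu+2$, no method based only on pairwise distributions attains them.

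**Keywords:** Adversarial contamination, Functional dependence, Long-run variance, Median-of-means, Minimax rate, Spectral density

**Mathematics Subject Classification (2020):** 62M15, 62M10, 62G35

## 1 Introduction

Standard errors, tests and linear forecasts for a stationary series depend on all of its autocovariance matrices $\boldsymbol\Sigma_l$ together, through
$$
F(\omega)=\sum_{l\in\mathbb Z}\boldsymbol\Sigma_le^{-\iota l\omega}.
$$
The matrix $F(0)$ is the long-run covariance, and $F/(2\pi)$ is the spectral density. Lag-window estimators of $F$ are well understood for Gaussian data (Cai et al., 2013) and under the functional dependence of Wu (2005); see Liu and Wu (2010) and Zhang and Wu (2017). A single outlier can ruin them. Robust alternatives include data cleaning (Kleiner et al., 1979), robust autocovariances (Ma and Genton, 2000) and quantile spectra, which change the target (Hagemann, 2011). A recurring difficulty is that one outlier enters the calculation at every lag (Raymaekers and Rousseeuw, 2023). For independent data, optimal covariance estimators under heavy tails and contamination are available (Abdalla and Zhivotovskiy, 2022). We know of no corresponding minimax theory for $F$ for heavy-tailed nonlinear series.

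Our starting point is the work of Xu et al. (2026a) on the element-wise median-of-means (MoM). Under four moments and geometric dependence, they estimate one fixed $\boldsymbol\Sigma_l$ at the rate $\sqrt{\log(n\vee d)/n}$ in max-norm, with a constant that grows exponentially in $l$. Zhang (2021) and Xu et al. (2026b) give related bounds for Huber and truncated estimators. These results leave open how to combine the lags. Even granting an error of $\sqrt{t/n+\varepsilon}$ at every lag, where $t$ is logarithmic in the dimension, adding the errors and choosing the best cutoff gives only $(t/n+\varepsilon)^{\nu/(2\nu+2)}$.

We find the minimax rate for $F$, with no logarithmic gap, for one series (Theorem 3.1), in max-norm (Theorem 3.2) and in spectral norm (Theorem 3.4). It has three consequences.

- **Four moments are not needed under polynomial decay.** Without outliers, the Gaussian rate is attainable if and only if $q\ge(4\nu+2)/(\nu+1)$. For $\nu=1$, three moments give the rate $n^{-1/3}$.
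- **The cost of outliers changes at $q=4\nu+2$.** Up to this value, and always under geometric decay, it is $\varepsilon^{1-2/q}$. This is the cost of estimating a single variance from independent data. Above this value it is $\varepsilon^{2\nu/(2\nu+1)}$.
- **Robust estimation lag by lag has an intrinsic limit.** Any method determined by pairwise distributions has worst-case bias at least of order $\varepsilon^{\nu/(\nu+1)}$ (Proposition 3.5).

For $q=4$ and $\nu=1$, the bound $(t/n+\varepsilon)^{1/4}$ obtained by adding errors improves to $(t/n)^{1/3}+\varepsilon^{1/2}$.

The construction writes the trapezoidal lag window of Politis and Romano (1995) as a sum of covariances between *separated* dyadic blocks, paired as in the fast multipole method (Greengard and Rokhlin, 1987). Separation multiplies the bias from clipping by the dependence across the gap. Long lags can therefore be clipped much harder than short ones. The median step builds on the block coupling of Xu et al. (2026a). The lower bounds use testing arguments in the style of Devroye et al. (2016) and Chen et al. (2018), together with the sequential coupling of Marton (1986).

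Section 2 describes the model, Section 3 gives the estimator and the results, and Section 4 concludes. Technical lemmas and proofs follow in Sections A and B.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$, $\iota=\sqrt{-1}$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The Euclidean norm is $|\cdot|_2$. For a matrix, $A^*$ is the conjugate transpose, $\|A\|$ the spectral norm and $\|A\|_{\max}$ the largest modulus of an entry. Complex covariances conjugate their second argument, and $\operatorname{ave}(x)$ is the average of a finite sequence.

For $z\in\mathbb C$, let $\psi_M(z)=z\min(1,M/|z|)$ and $\chi_M(z)=z-\psi_M(z)$. Both maps are 1-Lipschitz, since $\psi_M$ is the projection onto a disc. They act on vectors coordinate by coordinate. Constants $c,C,C_1,C_2$ depend only on $q$ and on the parameter $\nu$ or $\rho$ below.

## 2 Preliminaries

### 2.1 Stationary Series and Functional Dependence

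Let $\{\eta_i\}_{i\in\mathbb Z}$ be i.i.d. random elements, and let
$$
\mathbf X_i=G(\dots,\eta_{i-1},\eta_i)\in\mathbb R^d,\qquad \boldsymbol\Sigma_l=\operatorname{cov}(\mathbf X_0,\mathbf X_l).\tag{2.1}
$$
Put $\delta_{l,q,j}=\|X_{l,j}-X'_{l,j}\|_q$, where $\mathbf X'_l$ is computed with $\eta_0$ resampled. This quantity vanishes for $l<0$.

**Assumption 1** (Moments). *For some $q>2$, $\max_j\|X_{0,j}\|_q\le1$.*

**Assumption 2** (Dependence). *For all $b\ge0$, $\max_j\sum_{l\ge b}\delta_{l,q,j}\le\Delta(b)$, where either*

*(a) $\Delta(b)=(b+1)^{-\nu}$ with $\nu>0$, or*

*(b) $\Delta(b)=\rho^b$ with $\rho\in(0,1)$.*

Case (a) bounds the dependence adjusted norm of Wu and Wu (2016), and case (b) is geometric moment contraction. If both assumptions hold with a known factor $K$ on the right, rescaling multiplies all errors below by $K^2$.

### 2.2 Contamination and the Rate

**Assumption 3** (Contamination). *We observe $\mathbf Z_1,\dots,\mathbf Z_n$. For each $j$, we have $Z_{i,j}\ne X_{i,j}$ for at most $\varepsilon n$ indices $i$, where $\varepsilon\in[0,1]$.*

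The replacements may be randomized and may depend on the whole clean sample. Different coordinates may be corrupted at different times.

Set $\beta(y)=y^{\nu/(2\nu+1)}$ in case (a) and $\beta(y)=\sqrt{y\log(e+1/y)}$ in case (b). All our rates are values of
$$
R(x,\varepsilon)=1\wedge\big\{\beta(x+\varepsilon^2)+(x+\varepsilon)^{1-2/q}\big\}.
$$

## 3 Robust Estimation of the Sum of All Autocovariances

### 3.1 A Multiscale Median-of-Means Estimator

Fix a frequency $\omega$ and an odd number $k$ of segments. If $k>n$, the estimator is zero. Otherwise put $m=\lfloor n/k\rfloor$ and $y=1/m+\varepsilon^2$, and choose a target accuracy $r\ge\sqrt y\wedge1$. If $r>1/3$, the estimator is again zero.

For $r\le1/3$, let $L_*$ be the largest power of two not exceeding $r^2/y$. For $L\in\mathcal L=\{1,2,4,\dots,L_*\}$, define
$$
u_L^2=\frac r{\varepsilon\sqrt L+L/m},\qquad \kappa_L=L\wedge\frac{L_*}L,\qquad \lambda_L=e^{\sqrt{\log\kappa_L}},\qquad \tau_L=u_L\lambda_L,\qquad M_L=\frac{u_L}{\lambda_L^2}.
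$$
Let $\mathcal I=\{(1,0),(1,1)\}\cup(\mathcal L\times\{2,3\})$ and $(b_0,b_1,b_2,b_3)=(\frac12,1,1,\frac12)$.

Cut the data into $k$ consecutive segments of length $m$. Apply Steps 1–3 to each segment $w=(w_1,\dots,w_m)$, writing $N=\lfloor m/L\rfloor\ge9$ at scale $L$.

1. **Clip the observations and sum.** For $a\in[N]$, compute
$$S_a=L^{-1/2}\sum_{i=1}^L\psi_{\tau_L}(w_{(a-1)L+i})\,e^{\iota i\omega}.$$
2. **Clip the block sums.** Compute $B_a=\psi_{M_L}(S_a-\operatorname{ave}(S))$.
3. **Combine the scales.** Compute
$$
\hat C_{L,h}=e^{-\iota hL\omega}\Big\{\frac1{N-3}\sum_{a=1}^{N-3}B_aB_{a+h}^*-\operatorname{ave}(B)\operatorname{ave}(B)^*\Big\},\qquad
\tilde F(w)=\sum_{(L,h)\in\mathcal I}b_h(\hat C_{L,h}+\hat C_{L,h}^*).
$$
4. **Take medians.** Let $\hat F_r(\omega)$ be the entrywise median of the $k$ matrices $\tilde F(w)$, taken separately for real and imaginary parts.

The cost is $O(nd^2+nd\log n)$ per frequency. The parameters $q$, $\nu$ and $\rho$ enter only through the choice of $r$.

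To see where the rate comes from, suppose both clipping levels at scale $L$ equal $u$. Outliers then contribute $\varepsilon\sqrt L\,u^2$, and clipping contributes $\Delta(L)u^{2-q}$. In case (a), the optimized sum is a power of $L$, so it is largest at the shortest or the longest scale. These give the two contamination terms of $R$. The factors $\lambda_L$ prevent a logarithmic loss at $q=4\nu+2$, where all scales would otherwise contribute equally.

### 3.2 Minimax Rates

**Theorem 3.1** (One series: all $q>2$ and $\nu>0$). *Let $d=1$, $k=1$ and $r=C_1R(1/n,\varepsilon)$. For all $n$, $\varepsilon$ and $\omega$,*
$$
cR(1/n,\varepsilon)\le\inf_{\check F}\sup\mathbb E|\check F-F(\omega)|\le\sup\mathbb E|\hat F_r(\omega)-F(\omega)|\le CR(1/n,\varepsilon).
$$
*The infimum is over all estimators. The suprema are over all processes and contaminations satisfying Assumptions 1–3.*

**Theorem 3.2** (High dimensions: max-norm). *Let $0<\alpha\le1/64$ and $t=\log(d/\alpha)$.*

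*(i) Suppose Assumptions 1–3 hold. In case (a), suppose also that*
$$
\nu>1/2\qquad\text{and}\qquad d\,(t/n)^{q(\nu-1/2)}\le c\alpha.\tag{3.1}
$$
*Let $k$ be the least odd integer with $k\ge2t$, and let $r=C_1R(1/m,\varepsilon)$. With probability at least $1-\alpha$,*
$$
\|\hat F_r(\omega)-F(\omega)\|_{\max}\le CR(t/n,\varepsilon).
$$

*(ii) For every estimator $\check F$, some process and contamination satisfying Assumptions 1–3 give*
$$
\mathbb P\big\{\|\check F-F(\omega)\|_{\max}\ge cR(t/n,\varepsilon)\big\}>\alpha.
$$

Under geometric decay, the estimator is thus consistent whenever $\log d=o(n)$ and $\varepsilon\to0$, for any $q>2$.

The method of Lepski (1990) selects $r$ from the data, for all frequencies at once. Let $t=\log(nd/\alpha)$, and let $k$ be the least odd integer with $k\ge3t$. Compute $\hat F_r$ at $n^2$ equally spaced frequencies, for all powers of two $r\in[\sqrt y\wedge1,1]$. Given a constant $A$, let $\hat r$ be the smallest such $r$ for which
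$$\|\hat F_r(\omega)-\hat F_{r'}(\omega)\|_{\max}\le2Ar'$$
at all grid frequencies and all grid values $r'\ge r$. Extend $\hat F_{\hat r}$ to every $\omega$ using the nearest grid frequency.

**Corollary 3.3** (Uniform and adaptive estimation). *Under the conditions of Theorem 3.2(i) with this $t$, and for $A\ge C_2$, with probability at least $1-\alpha$,*
$$
\sup_\omega\|\hat F_{\hat r}(\omega)-F(\omega)\|_{\max}\le CA\,R(t/n,\varepsilon).
$$

One procedure therefore covers every class whose constant $C_2$ is at most $A$. By Theorem 3.2(ii), its rate is optimal when $d/\alpha$ is at least a fixed power of $n$. For $d=1$, the Fourier coefficients of $\hat F_{\hat r}$ estimate the Toeplitz autocovariance matrices of all orders with the same bound in spectral norm.

**Theorem 3.4** (High dimensions: spectral norm). *Consider the processes (2.1) for which $v^\intercal\mathbf X_i$ satisfies Assumptions 1 and 2 for every unit vector $v$. Suppose at most $\varepsilon n$ of the vectors $\mathbf X_i$ are replaced. Let $0<\alpha\le1/64$ and $t=d+\log(1/\alpha)$. In case (a), assume (3.1) with the leading factor $d$ replaced by $d^{q/2}$.*

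*Some estimator satisfies $\|\check F-F(\omega)\|\le CR(t/n,\varepsilon)$ with probability at least $1-\alpha$, uniformly over this model. No estimator does so with $C$ replaced by a sufficiently small $c$.*

In particular, the contamination terms do not depend on the dimension.

### 3.3 A Limit for Lag-by-Lag Methods

**Proposition 3.5.** *Let $0<\varepsilon\le1$. There are scalar processes $X$ and $Y$ satisfying Assumptions 1 and 2(a), and a process $Z$ jointly stationary and ergodic with $X$, such that*
$$
\mathbb P(Z_0\ne X_0)\le\varepsilon/2,\qquad (Z_0,Z_l)\overset d=(Y_0,Y_l)\ \text{ for all }l,\qquad F_Y(0)-F_X(0)\ge c\,\varepsilon^{\nu/(\nu+1)}.
$$

Consider a procedure whose large-sample limit depends only on the bivariate laws of the observed series. Examples are lag windows applied to Huber, truncated or rank-based autocovariances. Such a procedure has the same limit on the clean $Y$ as on the contaminated $X$, so it has bias at least of order $\varepsilon^{\nu/(\nu+1)}$ on one of them. For $q>2\nu+2$, this exceeds $R(0,\varepsilon)$ by a power of $1/\varepsilon$.

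## 4 Conclusions

The minimax error for long-run covariance and spectral density estimation is the sum of a dependence term and a tail term, with or without outliers. A median of doubly clipped covariances between separated blocks attains it.

The results have several limitations. Bounds on the scale and on $\varepsilon$ must be supplied, and the constants are not optimized. We do not claim that (3.1) is the widest possible range. The estimator in Theorem 3.4 takes time exponential in $d$.

# Supplementary material

## A Technical Lemmas

Assumptions 1 and 2 are in force throughout this section.

Let $Y,Y'$ be real processes of the form (2.1), and let $p,p'\in(1,\infty)$ be conjugate exponents. Expand both processes in the martingale differences of the innovation filtration. Only differences with the same index have nonzero covariance, and their norms are bounded by the dependence measures. Hence
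$$
|\operatorname{cov}(Y_0,Y'_l)|\le\sum_{a\ge0}\delta_{a,p}(Y)\,\delta_{a+l,p'}(Y'),\qquad l\ge0.\tag{A.1}
$$
In particular,
$$
\sum_{|l|\ge b}|(\boldsymbol\Sigma_l)_{jj'}|\le2\Delta(b),\qquad\|F(\omega)\|_{\max}\le2.\tag{A.2}
$$

The first lemma collects estimates of a standard type (Liu and Wu, 2010; Wu and Wu, 2016).

**Lemma A.1** (Block sums). *Let $I$ be an interval of $L$ integers, let $|c_i|\le1$, and put*
$$Y_i=\psi_\tau(X_{i,j})-\mathbb E\psi_\tau(X_{i,j}),\qquad T=L^{-1/2}\sum_{i\in I}c_iY_i.$$
*For $J\subseteq\mathbb Z$, let $T^J$ be computed with $(\eta_u)_{u\in J}$ resampled. Then, for all $M>0$,*
$$
\|T-T^J\|_q\le C\sum_{l\in I-J}\delta_{l,q,j},\qquad\|T\|_q\le C,\qquad\mathbb P(|T|>M)\le CM^{-q}(L^{-c}+M^{-1}).
$$

*Proof.* Clipping does not increase dependence measures. Put $D=\sum_{l\in I-J}\delta_{l,q,j}$. Condition on the innovations outside $J$ and reveal the others one at a time. The martingale difference at $u\in J$ has $L_q$-norm at most $L^{-1/2}a_u$, where $a_u=\sum_{i\in I}\delta_{i-u,q,j}$. We have $a_u\le D$ and $\sum_{u\in J}a_u\le LD$. The Burkholder and Minkowski inequalities give
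$$\|T-\mathbb E(T\mid\eta_u,u\notin J)\|_q\le CD.$$
The same bound holds for $T^J$, which proves the first claim. Taking $J=\mathbb Z$ proves the second.

For the third, write $Y_i=\sum_{l\ge0}D_{i,l}$, where
$$D_{i,l}=\mathbb E(Y_i\mid\eta_{i-l},\dots,\eta_i)-\mathbb E(Y_i\mid\eta_{i-l+1},\dots,\eta_i).$$
For fixed $l$ these are reverse martingale differences with $L_q$-norm at most $\delta_{l,q,j}$. Let $b=\lceil\sqrt L\rceil$. By Burkholder's inequality, the terms with $l\ge b$ contribute to $T$ a variable with $L_q$-norm at most $C\Delta(b)\le CL^{-c}$. Markov's inequality bounds its tail.

Group the remaining terms into consecutive pieces of $I$ of length $b$, the last possibly shorter. Each piece contributes a variable with $L_q$-norm at most $C\sqrt{b/L}$, and pieces of equal parity are independent. The Fuk–Nagaev inequality (Nagaev, 1979) states that independent centred real variables satisfy
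$$
\mathbb P\Big(\Big|\sum\xi_i\Big|>x\Big)\le Cx^{-q}\sum\mathbb E|\xi_i|^q+2\exp\Big(-cx^2\Big/\sum\mathbb E\xi_i^2\Big).
$$
Apply it to the real and imaginary parts within each parity. The result is $C(L/b)^{1-q/2}M^{-q}+Ce^{-cM^2}$, and $e^{-cM^2}\le CM^{-q-1}$. $\square$

**Lemma A.2** (Tuning). *If $C_1$ is large enough and $C_1R(1/m,\varepsilon)\le r\le1/3$, then for all $L\in\mathcal L$,*
$$
L_*\le r^2m,\qquad u_L^2\ge\tfrac12\kappa_L^{1/2},\qquad\Delta(L_*)\le Cr,\qquad\Delta(L)u_L^{2-q}\le Cr.
$$

*Proof.* We have $r^2/(2y)<L_*\le r^2/y$. This gives the first claim. It also gives $\varepsilon\sqrt L+L/m\le2r\sqrt{L/L_*}$, and hence the second.

In case (a), $r\ge\beta(y)$ implies $L_*\ge r^{-1/\nu}/2$. In case (b), $L_*\ge\frac12C_1^2\log(1/y)$, so $\rho^{L_*}\le\sqrt y\le r$. This proves the third claim.

The fourth claim is equivalent to
$$
\Delta(L)(\varepsilon\sqrt L+L/m)^{q/2-1}\le Cr^{q/2}.\tag{A.3}
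$$
The definition of $R$ gives $(\varepsilon+1/m)^{q/2-1}\le r^{q/2}$. In case (b) this suffices, because $\rho^LL^{q/2-1}\le C$. In case (a), bound $\Delta(L)$ by $L^{-\nu}$. The logarithm of the left side of (A.3) then becomes convex in $\log L$, so only the endpoints need checking. We have just checked $L=1$. At $L=L_*$, the left side is at most $Cr(2r)^{q/2-1}$. $\square$

**Lemma A.3** (One segment). *Let $r\ge C_1R(1/m,\varepsilon)$ and fix $j,j'$. Consider all $w$ whose columns $j$ and $j'$ each arise from the corresponding column of $(\mathbf X_1,\dots,\mathbf X_m)$ by first adding a vector of Euclidean norm at most one and then replacing at most $40\varepsilon m$ entries. Let $\mathcal D$ be the supremum of $|\tilde F(w)_{jj'}-F(\omega)_{jj'}|$ over these $w$. Then $\mathbb E\mathcal D\le Cr$.*

*Proof.* By (A.2), we may assume $r\le1/3$.

**Decomposition of the target.** Put
$$C_{L,h}=\sum_l(1-|l/L-h|)_+\boldsymbol\Sigma_le^{-\iota l\omega},$$
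so that $C_{L,-h}=C_{L,h}^*$. The lag window of $\sum_{|h|\le1}C_{L,h}$ equals one on $[-L,L]$ and falls linearly to zero at $\pm2L$. Comparing piecewise linear windows at multiples of $L$ gives
$$
\sum_{|h|\le1}C_{2L,h}-\sum_{|h|\le1}C_{L,h}=\sum_{|h|=2}C_{L,h}+\tfrac12\sum_{|h|=3}C_{L,h}.
$$
Thus $\sum_{\mathcal I}b_h(C_{L,h}+C_{L,h}^*)=\sum_{|h|\le1}C_{2L_*,h}$. By (A.2) and Lemma A.2, this matrix is within $Cr$ of $F(\omega)$ in max-norm.

It remains to compare $\hat C_{L,h}$ with $C_{L,h}$. Fix $(L,h)\in\mathcal I$ and drop the subscript $L$ from the tuning parameters. Since $h\le1$ occurs only when $L=1$,
$$
\Delta((h-1)_+L)\le C\Delta(L).\tag{A.4}
$$
For $x,x'\in\mathbb C^N$, define
$$
Q(x,x')=\frac1{N-3}\sum_{a=1}^{N-3}\psi_M(x_a)\overline{\psi_M(x'_{a+h})}-\operatorname{ave}(\psi_M(x))\,\overline{\operatorname{ave}(\psi_M(x'))}.
$$
The $(j,j')$ entry of $\hat C_{L,h}$ is $e^{-\iota hL\omega}Q(x,x')$, where $x,x'$ are coordinates $j,j'$ of $S-\operatorname{ave}(S)$.

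Let $T_a,T'_a$ be the same coordinates of $S_a-\mathbb ES_a$, computed from the clean data. Put $V_a=\psi_M(T_a)$ and $V'_a=\psi_M(T'_a)$. These sequences are jointly stationary in $a$. Write $\langle x\rangle_p=(N^{-1}\sum_a|x_a|^p)^{1/p}$.

**Outliers.** One replacement changes one block sum by at most $2\tau/\sqrt L$. All replacements together therefore change $x$ and $x'$ by at most $C\varepsilon\tau\sqrt L$ in $\langle\cdot\rangle_1$. The function $Q$ is $CM$-Lipschitz in this norm, so it changes by at most
$$
C\varepsilon\sqrt L\,\tau M\le Cr/\lambda.\tag{A.5}
$$

**The additive perturbation and centring.** Adding a vector of norm at most one changes the block sums by at most $N^{-1/2}$ in $\langle\cdot\rangle_2$. Before the replacements, therefore,
$$
\langle x-T\rangle_2+\langle x'-T'\rangle_2\le\zeta:=2N^{-1/2}+|\operatorname{ave}(T)|+|\operatorname{ave}(T')|.
$$
Lemma A.1, applied to an interval of length $NL$, gives $\|\zeta\|_2\le CN^{-1/2}$. By Cauchy–Schwarz,
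$$
|Q(x,x')-Q(T,T')|\le C\zeta\big(\langle T\rangle_2+\langle T'\rangle_2+\zeta\big).\tag{A.6}
$$
The right side does not depend on the perturbation, and its expectation is at most $CN^{-1/2}$.

**Bias from clipping the observations.** The quantity $e^{-\iota hL\omega}\operatorname{cov}(T_1,T'_{1+h})$ is the $(j,j')$ entry of $C_{L,h}$ for the process $\psi_\tau(\mathbf X_i)$. At lag $l$, clipping changes the covariance by
$$
\operatorname{cov}(\chi_\tau(X_{0,j}),X_{l,j'})+\operatorname{cov}(\psi_\tau(X_{0,j}),\chi_\tau(X_{l,j'})).
$$
Now $|\chi_\tau(z)-\chi_\tau(z')|\le|z-z'|\,\mathbf 1\{|z|\vee|z'|>\tau\}$. By the Hölder and Markov inequalities, the dependence measure of $\chi_\tau(X_{i,j})$ of order $q/(q-1)$ is at most $C\tau^{2-q}\delta_{l,q,j}$. Only lags $l\ge(h-1)_+L$ have positive weight in $C_{L,h}$. Hence (A.1), (A.4) and Lemma A.2 give
$$
|e^{-\iota hL\omega}\operatorname{cov}(T_1,T'_{1+h})-(C_{L,h})_{jj'}|\le C\Delta(L)\tau^{2-q}\le Cr\lambda^{2-q}.\tag{A.7}
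$$

**Bias from clipping the block sums.** Let $T''$ be $T'_{1+h}$ with all innovations up to time $L$ resampled. It is independent of $T_1$ and has the law of $T'_{1+h}$. By Lemma A.1 and (A.4),
$$\|T'_{1+h}-T''\|_q\le C\Delta(L).$$
The difference $\operatorname{cov}(T_1,T'_{1+h})-\operatorname{cov}(V_1,V'_{1+h})$ equals
$$
\mathbb E\big[\chi_M(T_1)\,\overline{(T'_{1+h}-T'')}\big]+\mathbb E\big[V_1\,\overline{(\chi_M(T'_{1+h})-\chi_M(T''))}\big].
$$
Both integrands are bounded in modulus by $|T_1|\,|T'_{1+h}-T''|$. Both vanish unless one of $|T_1|,|T'_{1+h}|,|T''|$ exceeds $M$. By Hölder's inequality and Lemmas A.1 and A.2, the modulus of the difference is at most
$$
C\Delta(L)M^{2-q}(L^{-c}+M^{-1})^{1-2/q}\le Cr\lambda^{2q-4}\kappa^{-c}\le Cr/\lambda.\tag{A.8}
$$
Here we used that $\lambda$ grows more slowly than any power of $\kappa$, which also gives $M\ge c\kappa^{1/8}$.

**Fluctuation.** Put $p=2q/(q-2)$ and $H=M^{(2-q/2)_+}$. Since $|V_a|\le M$ and $\|V_a\|_q\le C$, we have $\|V_a\|_p\le CH$, and likewise for $V'_a$. Let $P_a=V_a\overline{V'_{a+h}}$. The independence of $T_1$ and $T''$ gives
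$$
\|P_1\|_2\le\|V_1\|_2\|T''\|_2+\|V_1\|_p\|T'_{1+h}-T''\|_q\le C\{1+\Delta(L)H\}.
$$
For $b\in\mathbb Z$, let $P_a^{(b)}$ be computed with the innovations in $((b-1)L,bL]$ resampled. Put $\vartheta_{a-b}=\|P_a-P_a^{(b)}\|_2$. Then $\vartheta_g=0$ for $g<-3$, and $\vartheta_g\le2\|P_1\|_2$ for every $g$. For $g\ge2$, Hölder's inequality and Lemma A.1 give
$$
\vartheta_g\le CH\Big(\sum_{|l-gL|<L}\delta_{l,q,j}+\sum_{|l-(g+h)L|<L}\delta_{l,q,j'}\Big).
$$
Consequently $\sum_g\vartheta_g\le C\{1+\Delta(L)H\}$. The Efron–Stein inequality yields
$$
\operatorname{var}\Big(\sum_{a=1}^{N-3}P_a\Big)\le\sum_b\Big(\sum_{a=1}^{N-3}\vartheta_{a-b}\Big)^2\le N\Big(\sum_g\vartheta_g\Big)^2.
$$
The same argument bounds the variances of $\operatorname{ave}(V)$ and $\operatorname{ave}(V')$ by $C/N$. Therefore
$$
\mathbb E|Q(T,T')-\operatorname{cov}(V_1,V'_{1+h})|\le CN^{-1/2}\{1+\Delta(L)H\}\le C\sqrt{L/m}+Cr\sqrt{\Delta(L)}.\tag{A.9}
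$$
The last step is immediate when $q\ge4$. When $q<4$, use $L/m\le r/u^2$, $M\le u$ and Lemma A.2 to obtain
$$\sqrt{L/m}\,\Delta(L)H\le\sqrt{r\Delta(L)}\,\sqrt{\Delta(L)u^{2-q}}\le Cr\sqrt{\Delta(L)}.$$

**Summation over scales.** Each power of two occurs at most twice among the $\kappa_L$. Thus $\sum_L(\lambda_L^{-1}+\lambda_L^{2-q})\le C$. Also $\sum_L\sqrt{\Delta(L)}\le C$ and $\sum_L\sqrt{L/m}\le Cr$. Adding (A.5)–(A.9) over $\mathcal I$ proves the lemma. $\square$

For each $s\in[k]$, take a separate independent copy of the innovation sequence. Let $X^s$ be the $s$th clean segment. Let $X^{s,g}$ be the same segment recomputed with all innovations before segment $s-g$ taken from its own copy. Segments with nonpositive indices are defined by extending the partition to the past. Each $X^{s,1}$ has the law of $X^s$, and the $X^{s,1}$ with $s$ of a given parity are independent. Put $p_0=(2e)^{-20}$.

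**Lemma A.4** (Decoupling the segments). *Fix a column $j$, and call $s$ bad if $|X^s_j-X^{s,1}_j|_2>1$. The probability that at least $k/10$ indices are bad is at most $10m^{-q(\nu-1/2)}$ in case (a). In case (b) it is at most $e^{-k}$, provided $m\ge m_0(q,\rho)$.*

*Proof.* Resampling the innovations one at a time shows that $|X_j^s-X_j^{s,1}|_2$ has $L_q$-norm at most $\sqrt m\,\Delta(m)$. Two applications of Markov's inequality settle case (a).

In case (b), for $g\ge2$ let $A_{s,g}$ be the event $|X_j^{s,g}-X_j^{s,g-1}|_2>2^{1-g}$. For large $m_0$,
$$
\mathbb P(A_{s,g})\le\big(2^{g-1}\sqrt m\,\rho^{(g-1)m}\big)^q\le p_0^{g+1}.
$$
Since $X^{s,g}\to X^s$ in $L_q$, almost surely every bad $s$ has some $g$ for which $A_{s,g}$ occurs. Events whose windows $\{s-g,\dots,s\}$ are disjoint are independent.

Select the largest bad index and such a window. Then select the largest bad index to the left of that window, and continue. This produces disjoint windows covering all bad indices. If at least $k/10$ indices are bad, the windows have total size at least $k/10$. A union bound over all such families gives probability at most
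$$
p_0^{k/20}\Big(1+\sum_{g\ge2}p_0^{(g+1)/2}\Big)^k\le p_0^{k/20}2^k=e^{-k}.\qquad\square
$$

## B Proofs of Theorems

*Proof of Theorem 3.1.* The upper bound is Lemma A.3 with $m=n$. The lower bound follows from Theorem 3.2(ii) with $d=1$ and $\alpha=1/64$. $\square$

*Proof of Theorem 3.2(i).* We treat any $r\ge C_1R(1/m,\varepsilon)$. When the estimator is zero, (A.2) suffices. Otherwise $r\le1/3$, and by enlarging $C_1$ we may assume $m\ge m_0$.

Let $\mathcal E$ be the event that every column has fewer than $k/10$ bad indices. It does not depend on $\omega$ or $r$. By Lemma A.4, the choice of $k$ and (3.1), we have $\mathbb P(\mathcal E^c)\le\alpha/2$.

Fix $j,j'$, and let $\mathcal D_s$ be the variable of Lemma A.3 computed from $X^{s,1}$. For a large constant $C$, $\mathbb P(\mathcal D_s>Cr)\le p_0$. Every set of at least $k/10$ indices contains at least $k/20$ of equal parity. Hence the probability that $\mathcal D_s>Cr$ for at least $k/10$ indices is at most $2^kp_0^{k/20}=e^{-k}$.

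Columns $j$ and $j'$ contain at most $2\varepsilon n\le4\varepsilon km$ replacements. So at most $k/10$ segments contain more than $40\varepsilon m$ of them.

On $\mathcal E$, and outside the exceptional event above, more than half of the segments therefore satisfy three conditions: they are bad in neither column, they contain at most $40\varepsilon m$ replacements, and they have $\mathcal D_s\le Cr$. Each such segment estimates $F(\omega)_{jj'}$ within $Cr$. The real and imaginary medians inherit this bound. A union bound over $(j,j')$ gives
$$
\mathbb P\big(\mathcal E\cap\{\|\hat F_r(\omega)-F(\omega)\|_{\max}>C_2r\}\big)\le d^2e^{-k}.\tag{B.1}
$$
Taking $C_2\ge6$ makes (B.1) valid for every $r>1/3$ as well. Finally, $d^2e^{-k}\le\alpha/2$ and $R(1/m,\varepsilon)\le CR(t/n,\varepsilon)$. $\square$

*Proof of Theorem 3.2(ii).*

**Reduction to two scalar models.** Suppose two scalar models have targets $F(\omega)$ that differ by $D$. Suppose also that the laws $Q_0,Q_1$ of their observed samples have affinity
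$$a:=\int dQ_0\wedge dQ_1\ge\tfrac12e^{-t/2}.$$
Generate $d$ independent coordinates, choosing the model for each by a fair coin. An estimate with max-norm error below $D/2$ identifies every coin. The best probability of doing so is
$$(1-a/2)^d\le e^{-\sqrt{d\alpha}/4}\le e^{-2\alpha}<1-\alpha.$$
It therefore suffices to find such a pair for each term of $R$. Put $x=1\wedge(t/n)$.

**The tail term.** Compare the zero process with i.i.d. variables equal to $\pm\frac12p^{-1/q}$ with probability $p/2$ each, and zero otherwise. Both satisfy Assumptions 1 and 2, and $D=p^{1-2/q}/4$.

If $p=x/4$, then without contamination $a=(1-p)^n\ge e^{-t/2}$. If $p=\varepsilon/2>0$, the adversary erases all nonzero values whenever there are at most $\varepsilon n$ of them. Markov's inequality then gives $a\ge1/2$. Together these yield the term $(x+\varepsilon)^{1-2/q}$.

**The dependence term.** Let $\xi_i$ be i.i.d. standard normal. For $L\ge2$ and $0<\theta\le\Delta(L)/2$, compare $c_0\xi_i$ with
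$$
Y_i=c_0(\xi_i+\zeta_i),\qquad\zeta_i=\frac\theta L\sum_{l=1}^L\cos(l\omega)\,\xi_{i-l}.\tag{B.2}
$$
Both satisfy Assumptions 1 and 2 when $c_0=c_0(q)$ is small. Summing the inequality $\cos^2z+\cos^22z\ge7/16$ over $z=l\omega$ with $1\le l\le L/2$ gives $\sum_{l\le L}\cos^2(l\omega)\ge L/14$. Hence
$$D\ge\frac{2c_0^2\theta}L\sum_{l\le L}\cos^2(l\omega)\ge c\theta.$$

Given the past, $Y_i/c_0$ has law $N(\zeta_i,1)$, and $\mathbb E\zeta_i^2\le\theta^2/L$. By convexity and the chain rule, the Kullback–Leibler divergence of the sample from white noise is at most $n\theta^2/(2L)$. If $\theta^2\le Lx$, the inequality $a\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives the required affinity.

Suppose instead that $\theta^2\le L\varepsilon^2$. At each step, conditionally on the past, couple $Y_i/c_0$ maximally with a standard normal variable $\xi_i^0$. The $\xi_i^0$ are i.i.d., and the expected number of disagreements is at most $n\mathbb E|\zeta_1|/2\le\varepsilon n/2$. The adversary draws $\xi^0$ from its conditional law given the sample, and substitutes $c_0\xi^0$ whenever the budget permits. This gives $a\ge1/2$.

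With $z=x\vee\varepsilon^2$, we may thus take $\theta=\frac12\Delta(L)\wedge\sqrt{Lz}$. Choose $L=1+\lceil z^{-1/(2\nu+1)}\rceil$ in case (a), and $L=2+\lfloor\log(1/z)/\{4\log(1/\rho)\}\rfloor$ in case (b). In both cases $\theta\ge c\beta(z)$. $\square$

*Proof of Corollary 3.3.* There are at most $n^3$ grid pairs $(\omega,r)$. Let $r_0$ be the smallest grid value that is at least $1\wedge C_1R(1/m,\varepsilon)$. By (B.1), with probability at least $1-\alpha$, every grid estimate with $r\ge r_0$ has error at most $Ar$. On this event $\hat r\le r_0$, and the selected estimate has error at most $3Ar_0$ on the grid.

By (A.2), moving to the nearest grid frequency changes $F$ by at most $C/n+4\Delta(n)\le CR(t/n,\varepsilon)$ in max-norm. $\square$

*Proof of Theorem 3.4.*

**Upper bound.** Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. Apply Theorem 3.2(i) to the series $(v^\intercal\mathbf Z_i)_{v\in\mathcal N}$.

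In case (a), only the bound on $\mathbb P(\mathcal E^c)$ needs to change. Every projected coupling error is bounded by the Frobenius norm of $X^s-X^{s,1}$, which has $L_q$-norm at most $\sqrt{dm}\,\Delta(m)$. Thus $\mathbb P(\mathcal E^c)\le10d^{q/2}m^{-q(\nu-1/2)}\le\alpha/2$.

We obtain estimates $\hat f_{vv'}$ of $v^\intercal F(\omega)v'$, all with error at most $CR(t/n,\varepsilon)$. Let $\check F$ minimize $\max_{v,v'\in\mathcal N}|v^\intercal\check Fv'-\hat f_{vv'}|$. Every complex matrix satisfies $\|A\|\le4\max_{v,v'\in\mathcal N}|v^\intercal Av'|$, so the bound follows.

**Lower bound.** Theorem 3.2(ii), applied to one coordinate, gives $cR(\log(1/\alpha)/n,\varepsilon)$. It remains to obtain $cR(d/n,0)$ for $d$ larger than a constant.

Take at least $e^{cd}$ unit vectors whose pairwise inner products are at most $1/2$ in modulus. Then $\|vv^\intercal-v'v'^\intercal\|\ge\sqrt3/2$ for distinct $v,v'$. Let $x=c'(1\wedge d/n)$ with $c'$ small, and consider two families indexed by $v$.

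- Use (B.2) with $\xi_i\sim N(0,\mathbf I_d)$ and with $\zeta_i$ multiplied by $vv^\intercal$. Choose $L$ and $\theta$ as above with $z=x$. The targets are at least $c\beta(x)$ apart.
- Use i.i.d. vectors equal to $c_0x^{-1/q}g_i$ with probability $x$ and zero otherwise, where $g_i\sim N(0,\mathbf I_d+vv^\intercal)$. The targets are at least $cx^{1-2/q}$ apart.

Both families lie in the model when $c_0$ is small. In each family, the sample laws have divergence at most $nx/2\le c'd$ from the law obtained with $v=0$. By Fano's inequality, every rule for identifying $v$ errs with probability at least $1/2$ for some $v$. This gives both terms of $R(d/n,0)$. $\square$

*Proof of Proposition 3.5.* For $|\theta|\le1/2$, let $H(\theta,\cdot)$ be the quantile function of the density $(1+\theta z)/2$ on $[-1,1]$. This law has mean $\theta/3$, and implicit differentiation gives $|\partial_\theta H|\le1$. Let $U_i$ be i.i.d. uniform on $[0,1]$, and put
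$$L=2\vee(16/\varepsilon)^{1/(\nu+1)},\qquad a=L^{-\nu}/6,\qquad\phi=1-(1-a)/L.$$

**The clean process.** Define
$$
Y_i=H(3V_i,U_i),\qquad V_{i+1}=(1-1/L)V_i+(a/L)Y_i.
$$
The recursion for $V$ preserves $[-a,a]$ and contracts by the factor $1-1/(2L)$. It therefore has a stationary causal solution. Resampling $U_0$ changes $Y_0$ by at most 2, and changes $Y_l$ by at most $(6a/L)\{1-1/(2L)\}^{l-1}$ for $l\ge1$. The sums of these bounds over $l\ge b$ are at most $C(b+1)^{-\nu}$.

We have $V_{i+1}=\phi V_i+(a/L)(Y_i-V_i)$, where $Y_i-V_i$ is a martingale difference. It follows that $\mathbb EV_0=0$, that $Y_0$ is uniform on $[-1,1]$, and that $3\mathbb EV_0^2\le a/L$. Bayes' formula gives $\mathbb E(V_0\mid Y_0)=3Y_0\,\mathbb EV_0^2$. Hence, for $l\ge1$,
$$
\mathbb E(V_l\mid Y_0)=\gamma\phi^{l-1}Y_0,\qquad\gamma=3(1-1/L)\mathbb EV_0^2+a/L\in[a/L,\,2a/L].
$$
So $(Y_0,Y_l)$ has density $(1+3\gamma\phi^{l-1}zz')/4$, and
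$$F_Y(0)=\frac13+\frac{2\gamma}{3(1-\phi)}\ge\frac13+\frac{2a}3.$$

**The contaminated process.** Put $p=12\gamma/\phi\le8L^{-\nu-1}\le\varepsilon/2$. Let $\Theta_i$ be a stationary Markov chain, independent of $U$, that keeps its value with probability $\phi$ and is otherwise redrawn. The redrawn value is $\pm1/2$ with probability $p/2$ each, and zero otherwise.

Set $X_i=H(0,U_i)$ and $Z_i=H(\Theta_i,U_i)$. The pair $(X,Z)$ is stationary and ergodic, $\mathbb P(Z_0\ne X_0)\le p$, and $F_X(0)=1/3$. For $l\ge1$, the density of $(Z_0,Z_l)$ is
$$\frac{1+p\phi^lzz'/4}4=\frac{1+3\gamma\phi^{l-1}zz'}4,$$
which is the density of $(Y_0,Y_l)$. Multiplying all three processes by a small constant gives Assumptions 1 and 2(a) for $X$ and $Y$. Since $a\ge c\varepsilon^{\nu/(\nu+1)}$, the proof is complete. $\square$
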